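# The exact limit of nonanticipative duality for a sampled Gaussian chance constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how strong nonanticipative Lagrangian bounds can be for the sample approximation of a single linear chance constraint with $n$ Gaussian coefficients, as $n\to\infty$. Nonanticipativity may be imposed on $n^\alpha$ arbitrary functions of the decision. Scenarios may be joined in groups of size $o(\log n)$, and the decision space may be split into $\exp(n^\gamma)$ arbitrary pieces for a small $\gamma>0$. All these choices may depend on the sample, whose size is polynomial and exceeds both $n$ and $n^\alpha$ by a power of $n$. For $2j<\alpha<2j+2$ and all but one risk level below $1/2$, the best bound on a basic instance converges to the value obtained by replacing the Gaussian safety factor $t$ with an explicit number $t_j<t$. Polynomial multipliers attain this factor asymptotically for every compact convex deterministic set, without grouping or branching, and can be verified by eigenvalue computations. We show that $t_0=t_1=0$ and $t-t_j\sim\pi^2/(8tj)$. On the basic instance the relative gap is therefore unbounded for $\alpha<4$, and the exponent needed for a relative gap $\delta$ is $(\pi^2/(4t^2)+o(1))/\delta$. These results use no complexity assumption.

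**Mathematics Subject Classification** 90C15 · 90C11 · 90C46 · 90C60

## 1 Introduction

We study sampled chance-constrained programs of the form

$$
v_N=\min\Big\{c^\top x:\ x\in S,\ \frac1N\sum_{i=1}^N V_i(x)\le\epsilon\Big\},\qquad V_i(x)=\mathbb I\big(a(x)^\top\xi^i>b(x)\big). \tag{1}
$$

Our standing assumptions are: (i) $S$ is compact and convex, and $a:S\to\mathbb R^n$ and $b:S\to\mathbb R$ are affine; (ii) the scenarios $\xi^1,\dots,\xi^N$ are independent standard normal vectors in $\mathbb R^n$; (iii) $\epsilon\in(0,1/2)$ is fixed. We treat $\epsilon N$ as an integer, since rounding it down changes none of the limits below. "With high probability" means on an event whose probability tends to one as $n\to\infty$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function. Put $t=\bar\Phi^{-1}(\epsilon)$ and

$$
v(\tau)=\min\{c^\top x:\ x\in S,\ b(x)\ge\tau\|a(x)\|\}.
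$$

The unsampled problem has value $v(t)$, and we call $\tau$ a safety factor. Our basic instance is

$$
S=[-1,1]^n,\qquad a(x)=x,\qquad b(x)=1,\qquad c=-e,\quad e=n^{-1/2}(1,\dots,1). \tag{2}
$$

Here $v(\tau)=-1/\tau$ for fixed $\tau>0$ and large $n$. If $N/n\to\infty$, the uniform law of large numbers for halfspaces gives $v_N\to-1/t$ in probability. A nearly optimal solution is thus known in advance. The instance isolates the other task of an exact method, which is to prove a lower bound by an argument valid for every sample.

Sample approximations such as (1) are usually solved by integer programming [17,18]. Building on dual decomposition [5], Ahmed, Luedtke, Song and Xie [1] gave each scenario a copy of $x$ and dualized the equality of the copies. Their heuristic, analyzed further in [16], found very good solutions, but their exact methods could not close the gap on the larger instances. They asked how to exploit the dual bounds, how to exclude solutions, and how to group scenarios. Dualizing the equality of monomials can remove the duality gap in binary programs [6], and dual decomposition yields small trees on some random two-stage packing problems [7]. To our knowledge, the limit of these techniques for chance constraints has not been determined.

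In this paper we find that limit for (1). We define a class of bounds that contains the duals of [1]. It also permits arbitrary nonlinear multipliers, optimal grouping, and arbitrary subdivision of $S$, and it charges nothing for solving subproblems. Under the size restrictions stated in the abstract, the best bound for (2) with $n^\alpha$ multipliers per subproblem satisfies

$$
\frac{\text{best bound}}{v_N}\ \longrightarrow\ \frac{t}{t_j},\qquad 2j<\alpha<2j+2,
$$

apart from one value of $\epsilon$ for each $j$ (Theorem 3). The limit is a step function of $\alpha$, and neither grouping nor subexponential branching affects it. In particular, branch-and-bound with the duals of [1] needs $\exp(n^{\Omega(1)})$ nodes to reach any constant relative gap. We also construct a dual that attains each step and is verified in polynomial time.

Several ingredients come from learning theory. Certifying a sample through its moments is the method of [13], and moment tests conditioned on a known direction appear in [8,14]. Nearly orthogonal moment-matching distributions, and their duality with polynomials, underlie the statistical query bounds of [9,11]. Such bounds limit convex relaxations that are fixed before the sample is drawn [12]. Our main technical step, Lemma 3, handles multipliers and subdivisions chosen after seeing the sample, and it gives the exact exponent. It uses the trace bound on rank familiar from [3].

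Section 2 defines the bounds, and Sect. 3 defines and estimates the factors $t_j$. Section 4 constructs the new dual. In Sect. 5 we prove that no bound in the class is stronger. Section 6 gives a weaker, conditional limit for arbitrary polynomial-time algorithms, and Sect. 7 concludes.

## 2 Decomposition bounds

### 2.1 Lifted nonanticipative dual

Let $C\subseteq S$ be a nonempty Borel set, and let $H:C\to\mathbb R^D$ be a Borel map, whose coordinates we call *features*. Partition the scenarios into groups $I$, and write $p_I=|I|/N$ and $V_I=|I|^{-1}\sum_{i\in I}V_i$. Give each group a copy $x^I\in C$, and dualize the requirement that all vectors $H(x^I)$ agree. This gives

$$
\mathcal L(C)=\sup\Big\{\sum_I p_I\inf_{x\in C}\big(V_I(x)-\lambda_I^\top H(x)\big):\ \sum_Ip_I\lambda_I=0\Big\}.
$$

Every point of $C$ violates at least a fraction $\mathcal L(C)$ of the scenarios. We say that $C$ is *discarded* if $\mathcal L(C)>\epsilon$.

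**Proposition 1** *The set $C$ is discarded if and only if there are functions $\psi_I$ in the span of $1$ and the features such that*

$$
\psi_I\le V_I\ \text{ on }C\text{ for all }I,\qquad \inf_{x\in C}\sum_Ip_I\psi_I(x)>\epsilon. \tag{3}
$$

*Proof* Given multipliers of value greater than $\epsilon$, take $\psi_I=\lambda_I^\top H+\inf_C(V_I-\lambda_I^\top H)$. Conversely, write $\psi_I=\beta_I+\nu_I^\top H$, and put $\bar\nu=\sum_Ip_I\nu_I$ and $\lambda_I=\nu_I-\bar\nu$. Then $V_I-\lambda_I^\top H\ge\beta_I+\bar\nu^\top H$, so $\mathcal L(C)\ge\inf_C\sum_Ip_I\psi_I$. □

Let $K_y=\{x\in S:c^\top x\le y\}$. We define $v^{DEC}(D,g,T)$ as the supremum of all $y$ for which $K_y$ is covered by at most $T$ discarded sets, each using at most $D$ features and groups of size at most $g$. The sets, features and groups may depend on the whole sample, and each set may have its own features and groups. For every sample, $v^{DEC}(D,g,T)\le v_N$.

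### 2.2 Relation to existing bounds

Consider a branch-and-bound node at which $S$ has been restricted and some scenarios have been fixed as satisfied or violated. Let $C$ be the set of points of $K_y$ that obey these restrictions.

**Proposition 2** *If the quantile-based Lagrangian dual of [1] exceeds $y$ at this node, then $C$ is empty or is discarded with $H(x)=x$ and groups of size one.*

*Proof* Suppose $C\ne\emptyset$. By [1, Sect. 3.2], there are $\lambda_i$ with $\sum_i\lambda_i=0$ and

$$
\inf\Big\{\sum_i\lambda_i^\top x^i:\ x^i\in C,\ \sum_iV_i(x^i)\le\epsilon N\Big\}>0.
$$

If this problem is infeasible, more than $\epsilon N$ scenarios are violated throughout $C$, and zero multipliers discard $C$.

Otherwise, minimize first over each $x^i$ with $V_i(x^i)$ fixed. What remains is a selection problem with one cardinality constraint, whose linear relaxation is integral. Hence some $\nu\ge0$ satisfies

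$$
\sum_i\inf_{x\in C}\big(\lambda_i^\top x+\nu V_i(x)\big)>\nu\epsilon N.
$$

Evaluating at a common point shows that $\nu>0$. The multipliers $-\lambda_i/\nu$ discard $C$. □

The quantile-based dual dominates both the basic nonanticipative dual and the quantile bound [1, Theorems 4 and 5]. The same proof covers the grouping model of [1], which counts at most one violation per group.

A quantile cut [21] removes a set on which more than $\epsilon N$ fixed scenarios are violated, so zero multipliers discard that set. Thus a tree for (2) that uses these bounds, with $T$ leaves and quantile cuts in total, proves at most $v^{DEC}(n,g,T)$.

## 3 Certifiable safety factors

Let $Z$ and $\omega$ be independent standard normal variables. For an integer $j\ge0$, define

$$
Q_j(w)=\max\big\{\mathbb E P(Z):\ \deg P\le2j,\ \ P(z)\le\mathbb I(z>w)\text{ for all }z\big\},
$$

$$
R_j(\tau,r)=\mathbb E\,Q_j\Big(\frac{\tau-\omega}{r}\Big),\qquad \Psi_j(\tau)=\inf_{r>0}R_j(\tau,r),
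$$

$$
t_j=\sup\big(\{0\}\cup\{\tau>0:\Psi_j(\tau)>\epsilon\}\big). \tag{4}
$$

### 3.1 Basic properties

Polynomials of degree at most $2j$ with $P\le1$ and $\mathbb EP(Z)\ge0$ satisfy $\mathbb E|P(Z)|\le2$, so they form a compact set. The maximum is therefore attained, say by $P_w$. The function $Q_j$ is nonincreasing, and $0\le Q_j\le\bar\Phi$. It is Lipschitz, by the same compactness and because $P_w(\cdot-\eta)$ is feasible at $w+\eta$. Consequently $R_j(\tau,r)\to Q_j(0)$ as $r\to\infty$.

For $j\ge1$, the polynomial $1-z^2/w^2$ shows that $Q_j(w)\to1$ as $w\to-\infty$. Then $Q_j$ is the tail function of a random variable $W_j$, and

$$
R_j(\tau,r)=\mathbb E\,\bar\Phi(\tau-rW_j). \tag{5}
$$

This expression extends continuously to $r=0$. It is strictly decreasing and 1-Lipschitz in $\tau$.

**Lemma 1** *If $\epsilon\ne Q_j(0)$ and $\tau>t_j$, then $R_j(\tau',r)<\epsilon$ for some $\tau'<\tau$ and $r>0$.*

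*Proof* If $Q_j(0)<\epsilon$, take $r$ large. Otherwise $Q_j(0)>\epsilon$, and so $j\ge1$. Choose $t_j<\tau''<\tau'<\tau$. Since $\Psi_j(\tau'')\le\epsilon<Q_j(0)$, the infimum at $\tau''$ is attained at some $r\in[0,\infty)$. By (5), $R_j(\tau',r)<\epsilon$, and this persists when $r$ is slightly increased. □

**Lemma 2** *For every $w$ and $\eta>0$, there is a bounded function $L\ge0$ with*

$$
\mathbb E[L(Z)Z^l]=\mathbb EZ^l\quad(0\le l\le2j+1),\qquad \mathbb E[L(Z)\mathbb I(Z>w)]\le Q_j(w)+\eta.
$$

*Proof* For $m\in\mathbb R^{2j+2}$, let $F(m)$ be the infimum of $\mathbb E[L(Z)\mathbb I(Z>w)]$ over bounded $L\ge0$ with moment vector $m$. The function $F$ is nonnegative, convex and positively homogeneous. It is finite near the Gaussian moment vector $m_0$, since small bounded perturbations of $L=1$ produce all nearby moment vectors.

A subgradient of $F$ at $m_0$ is therefore a polynomial $P$ of degree at most $2j+1$, with $\mathbb EP(Z)=F(m_0)$ and $\mathbb E[LP]\le\mathbb E[L\,\mathbb I(Z>w)]$ for all bounded $L\ge0$. By continuity, $P(z)\le\mathbb I(z>w)$ for all $z$. A polynomial that is bounded above cannot have odd degree. Hence $\deg P\le2j$ and $F(m_0)\le Q_j(w)$. □

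### 3.2 Values and rate of convergence

Let $h_l$ be the orthonormal Hermite polynomials, and put $m_j(w)=1/\sum_{l\le j}h_l(w)^2$. We use the Chebyshev–Markov–Stieltjes theorem [2, Chap. 2] in the following form. If $h_j(w)\ne0$, there is a unique distribution with $j+1$ atoms, one of them at $w$, that has the Gaussian moments up to order $2j$. Its mass at $w$ is $m_j(w)$, and its mass on $(w,\infty)$ is $Q_j(w)$. Reflection and continuity give

$$
Q_j(w)+Q_j(-w)=1-m_j(w)\qquad\text{for all }w. \tag{6}
$$

**Proposition 3** *We have $t_0=t_1=0$, and $t_2>0$ if and only if $\epsilon<1/6$. Moreover $t_j<t$ for every $j$, and*

$$
\lim_{j\to\infty}j\,(t-t_j)=\frac{\pi^2}{8t}.
$$

*Proof* (i) By (6), $Q_0(0)=Q_1(0)=0$. Since $\Psi_j\le Q_j(0)$, we get $t_0=t_1=0$. Next, $m_2(w)=2/(3+w^4)$, so $Q_2(0)=1/6$ and

$$
R_2(0,r)=\tfrac12\big(1-\mathbb Em_2(\omega/r)\big)\ge\tfrac16 .
$$

The claim on $t_2$ follows because $\Psi_2$ is Lipschitz.

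(ii) We estimate $m_j$ for $j\ge2$. Put $K=1/m_j$ and $B=\sqrt{j+1}\,h_jh_{j+1}$. The Christoffel–Darboux formula and the Hermite differential equation give

$$
K=(j+1)(h_j^2+h_{j+1}^2)-wB,\qquad K'=wK-B.
$$

For $|w|\le\sqrt{j+1}$, the first identity implies $K\ge\sqrt{j+1}\,|B|$. The second then gives $|(\ln K)'-w|\le(j+1)^{-1/2}$. Also,

$$
K(0)=\sum_{l\le j/2}\binom{2l}{l}4^{-l}\sim\sqrt{2j/\pi}.
$$

For $|w|>\sqrt{j+1}$, apply Markov's inequality to the atomic distribution with $l=\lfloor j/2\rfloor$. This gives $m_j(w)\le\mathbb EZ^{2l}/w^{2l}\le(j/(2w^2))^l$. Altogether, for an absolute constant $C_0$,

$$
\sqrt j\,m_j(w)\to\pi\varphi(w),\qquad \sqrt j\,m_j(w)\le\frac{C_0}{1+w^2}. \tag{7}
$$

(iii) Let $\Delta_j=\bar\Phi-Q_j\ge0$. By (6), $\Delta_j(w)+\Delta_j(-w)=m_j(w)$. A change of variables gives

$$
R_j(\tau,r)=\bar\Phi\Big(\frac{\tau}{\sqrt{1+r^2}}\Big)-r\int\Delta_j(w)\,\varphi(\tau-rw)\,dw. \tag{8}
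$$

For fixed $j\ge1$ and $r\to0$, the first term is $\bar\Phi(\tau)+O(r^2)$, while the subtracted term is at least a positive multiple of $r$. Hence $\Psi_j(t)<\epsilon$ and $t_j<t$.

Now let $j\to\infty$, with $\tau$ in a compact neighborhood of $t$ in $(0,\infty)$. The first term of (8) exceeds $\bar\Phi(\tau)$ by $\Omega(\min\{1,r^2\})$. By (7), the subtracted term is $O(\min\{1,r\}/\sqrt j)$. Only $r=s/\sqrt j$ with bounded $s$ therefore matters for the infimum. By (7) and dominated convergence, uniformly in such $s$ and in $\tau$,

$$
j\big(R_j(\tau,s/\sqrt j)-\bar\Phi(\tau)\big)\to\tfrac12\varphi(\tau)(\tau s^2-\pi s).
$$

Minimizing over $s$ gives $\Psi_j(\tau)=\bar\Phi(\tau)-\pi^2\varphi(\tau)/(8\tau j)+o(1/j)$. The limit follows from $\bar\Phi'(t)=-\varphi(t)$ and the monotonicity of $\Psi_j$. □

## 4 A dual with polynomial multipliers

The dual below treats one component of each scenario exactly. It controls the other components through $2j$ moments.

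**Theorem 1** *Fix $j$, $\delta>0$ and $0<\tau<t_j$, and let $N\ge n^{j+\delta}$. For any instance of (1) and any $y<v(\tau)$, both chosen independently of the sample, $K_y$ is empty or is discarded with high probability using $O(n^{2j})$ features and groups of size one. The estimates are uniform over instances and $y$. Given the vector $e$ in (9), the certificate is verified by computing the spectral norms of $O(1)$ matrices of order at most $n^j$.*

*Proof* (i) *Separation.* Suppose $K_y\neq\emptyset$. The compact convex set $\{(a(x),b(x)):x\in K_y\}$ misses the cone $\{(a,b):b\ge\tau\|a\|\}$. Strict separation gives a vector $u$ with $\|u\|\le\tau$ and $b(x)<u^\top a(x)$ on $K_y$. Hence some unit vector $e$, independent of the sample, satisfies

$$
b(x)<\tau\,|e^\top a(x)|\qquad\text{for all }x\in K_y. \tag{9}
$$

Write $\xi^i=\omega_ie+\zeta_i$ with $\zeta_i\in e^\perp$.

(ii) *Discretization.* Put $3\eta=\Psi_j(\tau)-\epsilon>0$, and set $P_\infty=0$ and $Q_j(\infty)=0$. For every $\kappa\in[0,\infty)$ we have $\mathbb EQ_j(\kappa(\tau-\omega))\ge\epsilon+3\eta$.

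Partition $[0,\infty]$ into finitely many short intervals and a last interval $[\kappa_0,\infty]$. For each interval $J$, let

$$
w_J(\omega)=\sup\{\kappa(\tau-\omega):\kappa\in J,\ \kappa<\infty\}.
$$

We can arrange that $\mathbb EQ_j(w_J(\omega))\ge\epsilon+2\eta$ for all $J$. For short intervals this holds because $Q_j$ is Lipschitz. For the last interval the loss is $\mathbb E[Q_j(\kappa_0(\tau-\omega));\ \omega<\tau]$, which tends to zero as $\kappa_0\to\infty$.

Round $w_J$ up to a step function $\hat w_J$ with finitely many values, possibly including $+\infty$, such that

$$
\mathbb EQ_j(\hat w_J(\omega))\ge\epsilon+\eta. \tag{10}
$$

None of these choices depends on $n$ or on the instance.

(iii) *Multipliers.* Write $a(x)=\sigma a_0e+a_1z$, where $\sigma=\pm1$, $a_0,a_1\ge0$, and $z\in e^\perp$ is a unit vector. Put $\kappa=a_0/a_1$. If $a_0=0$, take $\sigma=1$. If $a_1=0$, take $\kappa=\infty$ and a fixed $z$. With $J$ the interval containing $\kappa$, define

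$$
\psi_i(x)=P_{\hat w_J(\sigma\omega_i)}(\zeta_i^\top z).
$$

These functions are spanned by $O(n^{2j})$ features: the monomials in $z$ of degree at most $2j$, multiplied by the indicators of the pairs $(\sigma,J)$.

We claim that $\psi_i\le V_i$ on $K_y$. Since $\psi_i\le1$, it suffices to treat the case $\psi_i(x)>0$. Then $\zeta_i^\top z>w_J(\sigma\omega_i)$. If $a_1>0$, this gives $a_1\zeta_i^\top z>a_0(\tau-\sigma\omega_i)$. If $a_1=0$, the finiteness of $w_J(\sigma\omega_i)$ gives $\sigma\omega_i\ge\tau$. In both cases $a(x)^\top\xi^i\ge\tau a_0>b(x)$, so $V_i(x)=1$.

(iv) *Verification.* Let $\mathbf h(\zeta)$ list an orthonormal basis of the polynomials of degree at most $j$ on the Gaussian space $e^\perp$. Its length is $d\le n^j$. For each $\sigma$, each $J$, and each value $w$ of $\hat w_J$, put $\chi_i=\mathbb I(\hat w_J(\sigma\omega_i)=w)$ and

$$
M=\frac1N\sum_i\chi_i\,\mathbf h(\zeta_i)\mathbf h(\zeta_i)^\top-(\mathbb E\chi_1)\,\mathrm{Id}.
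$$

For $l\le2j$, the power $(\zeta^\top z)^l$ is a product of two polynomials of degree at most $j$ whose $L^2$ norms are bounded in terms of $j$. Therefore, uniformly in unit vectors $z$,

$$
\Big|\frac1N\sum_i\chi_iP_w(\zeta_i^\top z)-(\mathbb E\chi_1)\,Q_j(w)\Big|=O(\|M\|).
$$

Sum over $w$ and use (10). For every sample and every $x$,

$$
\frac1N\sum_i\psi_i(x)\ge\epsilon+\eta-O(\max\|M\|).
$$

By Proposition 1, it remains to show that $\|M\|\to0$ in probability. For independent centered symmetric matrices $X_i$ of order $d\ge2$, we have [20]

$$
\mathbb E\Big\|\sum_iX_i\Big\|=O\Big(\sqrt{\ln d}\ \Big\|\sum_i\mathbb EX_i^2\Big\|^{1/2}+\ln d\ \big(\mathbb E\max_i\|X_i\|^2\big)^{1/2}\Big).
$$

By hypercontractivity, recalled in Sect. 5.1, $\|\mathbf h\|^2$ has $L^q$ norm $O(d)$ for each fixed $q$. Likewise, $(\beta^\top\mathbf h)^2$ has $L^2$ norm $O(1)$ for unit vectors $\beta$. For the summands of $M$, the Cauchy–Schwarz inequality then gives $\|\sum_i\mathbb EX_i^2\|=O(d/N)$. Also, $(\mathbb E\max_i\|X_i\|^2)^{1/2}=O(N^{1/q}d/N)$. Taking $q$ large gives $\mathbb E\|M\|\to0$. □

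## 5 Strength of arbitrary decomposition bounds

We now show that the factor $t_j$ cannot be improved without substantially more multipliers.

**Theorem 2** *Consider instance (2). Fix $j\ge0$ with $\epsilon\ne Q_j(0)$, and fix $0<\alpha<2j+2$ and $A\ge\alpha'>\max\{\alpha,1\}$. There is $\g>0$, depending only on $j,\alpha,\alpha',A$, with the following property. If $n^{\alpha'}\le N\le n^A$ and $g=o(\log n)$, then for every fixed $\tau>t_j$, with high probability,*

$$
v^{DEC}\big(n^\alpha,\ g,\ \exp(n^\gamma)\big)\le-1/\tau .
$$

The proof draws a random decision of cost $-1/\tau$. Each group reweights this distribution so that its own scenarios are violated less often. We show that, on average over the groups, no small family of features detects the reweighting, even on a set of tiny probability.

### 5.1 A correlation bound for low-dimensional families

In this subsection, functions are defined on a Euclidean space with the standard Gaussian measure, and $\langle f,u\rangle=\mathbb E[fu]$. A function *depends on* a subspace $E$ if it is a function of the orthogonal projection $\mathsf P_E$. The Ornstein–Uhlenbeck operator $\mathsf T_s$ multiplies the Hermite component of degree $l$ by $s^l$.

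We use three standard facts [15], for $q\ge2$.

- **(G1)** If $u$ is a polynomial of degree at most $d$, then $\|u\|_q\le q^{d/2}\|u\|_2$.
- **(G2)** If $u$ is orthogonal to the polynomials of degree at most $d$ and $\eta q\le1$, then $\|\mathsf T_{\sqrt\eta}u\|_q\le\|\mathsf T_{\sqrt{\eta q}}u\|_2\le(\eta q)^{d/2}\|u\|_2$.
- **(G3)** Suppose $u,u'$ depend on $E,E'$, and $u$ is orthogonal to the polynomials of degree less than $k$. Then $|\langle u,u'\rangle|\le\|\mathsf P_E\mathsf P_{E'}\|^k\|u\|_2\|u'\|_2$.

The first two follow from hypercontractivity. The third holds because the components of degree $l$ are symmetric tensors in $E^{\otimes l}$ and $E'^{\otimes l}$.

**Lemma 3** *Let $E_1,\dots,E_G$ be subspaces with $\|\mathsf P_{E_I}\mathsf P_{E_J}\|\le\rho$ for $I\ne J$, where $\rho>0$. Let $k\ge1$ and $d\ge2$ be integers, let $q\ge2$ be even, and assume $(\rho q^2)^d\le1/G$. Suppose that:*

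- *each $u_I$ depends on $E_I$, satisfies $|u_I|\le U$, and is orthogonal to the polynomials of degree less than $k$;*
- *$f_1,\dots,f_G$ span a space of dimension at most $D$, and satisfy $\|f_I\|_1\le1$ and $\|f_I\|_\infty\le\exp(q)$.*

*Then*

$$
\frac1G\sum_I|\langle f_I,u_I\rangle|\le9\,Uq^d\Big(\frac DG+D\rho^{2k}\Big)^{1/4}.
$$

*Proof* We may assume $D\le G$. Interpolation gives $\|f_I\|_{q/(q-1)}\le\exp(1)\le3$, so

$$
|\langle f_I,u\rangle|\le3\|u\|_q\qquad\text{for every }u. \tag{11}
$$

Let $\Pi$ be the projection onto the polynomials of degree at most $d$. Split $u_I=\ell_I+r_I$ with $\ell_I=\Pi u_I$. Both parts depend on $E_I$ and have $L^2$ norm at most $U$.

(i) *Low degrees.* By (11) and (G1), $\|\Pi f_I\|_2\le3q^{d/2}$. Let $\mathsf P$ project onto the span of the functions $\Pi f_I$, and put $\Gamma=G^{-1}\sum_I\ell_I\otimes\ell_I$. By (G3), the Hilbert–Schmidt norm of $\Gamma$ satisfies

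$$
\|\Gamma\|_{HS}^2=G^{-2}\sum_{I,J}\langle\ell_I,\ell_J\rangle^2\le U^4(1/G+\rho^{2k}).
$$

Moreover $G^{-1}\sum_I\|\mathsf P\ell_I\|_2^2=\operatorname{tr}(\mathsf P\Gamma)\le\sqrt D\,\|\Gamma\|_{HS}$. Since $\langle f_I,\ell_I\rangle=\langle\Pi f_I,\mathsf P\ell_I\rangle$, we obtain

$$
\frac1G\sum_I|\langle f_I,\ell_I\rangle|\le3Uq^{d/2}\Big(\frac DG+D\rho^{2k}\Big)^{1/4}. \tag{12}
$$

(ii) *Joint moments of the high degrees.* By (G1), $\|r_I\|_q\le B:=2Uq^{d/2}$. Take distinct indices $I_1,\dots,I_m$ and positive integers $s_1,\dots,s_m$ with sum $q$. Let $Z_l$ be the coordinates of the Gaussian point in an orthonormal basis of $E_{I_l}$.

The covariance of $(Z_1,\dots,Z_m)$ has identity diagonal blocks and off-diagonal blocks of norm at most $\rho$. It therefore dominates $(1-\eta)\mathrm{Id}$, where $\eta=\rho q$. Hence we may write

$$
Z_l=\sqrt{1-\eta}\,W_l+\sqrt\eta\,Y_l .
$$

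Here the $W_l$ are independent standard Gaussian vectors, independent of $(Y_1,\dots,Y_m)$, and each $Y_l$ is standard Gaussian.

Condition on $(Y_1,\dots,Y_m)$ and apply Hölder's inequality:

$$
\Big|\mathbb E\prod_lr_{I_l}^{s_l}\Big|=\Big|\mathbb E\prod_l\big(\mathsf T_{\sqrt\eta}\,r_{I_l}^{s_l}\big)(Y_l)\Big|\le\prod_l\big\|\mathsf T_{\sqrt\eta}\,r_{I_l}^{s_l}\big\|_{q/s_l}.
$$

A factor with $s_l\ge2$ is at most $B^{s_l}$, because $\mathsf T_{\sqrt\eta}$ is a contraction. By (G2), a factor with $s_l=1$ is at most $(\rho q^2)^{d/2}U\le B/\sqrt G$.

(iii) *The rank bound.* Let $\beta\in\mathbb R^G$ be a unit vector. Expand $\mathbb E(\sum_J\beta_Jr_J)^q$, and group the terms according to which of the $q$ indices coincide. There are at most $q^q$ such patterns. By (ii), within a pattern, a block of size $s\ge2$ contributes a factor at most $B^s\|\beta\|_s^s\le B^s$. A block of size one contributes at most $B\|\beta\|_1/\sqrt G\le B$. Thus

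$$
\Big\|\sum_J\beta_Jr_J\Big\|_q\le qB .
$$

By (11), every row of the matrix $(\langle f_I,r_J\rangle)_{I,J}$ has Euclidean norm at most $3qB$. This matrix has rank at most $D$, so its nuclear norm is at most $3qB\sqrt{DG}$. The nuclear norm bounds the sum of the absolute diagonal entries. Hence

$$
\frac1G\sum_I|\langle f_I,r_I\rangle|\le6Uq^{d/2+1}\sqrt{D/G}.
$$

Adding (12) completes the proof. □

### 5.2 Proof of Theorem 2

Put

$$
k=2j+2,\qquad \delta_0=\min\{1,\ \alpha'-\alpha,\ k-\alpha\},\qquad d=\lceil4A\rceil,\qquad \gamma=\frac{\delta_0}{16d}.
$$

Take $\tau'$ and $r$ from Lemma 1. Choose $\eta>0$ with $\tau-2r\eta\ge\tau'$ and $R_j(\tau',r)+4\eta<\epsilon$.

(i) *Properties of the sample.* Write $\xi^i=\omega_ie+\zeta_i$ with $\zeta_i\in e^\perp$. Let $w_i$ be the largest multiple of $\eta$ not exceeding $(\tau-\omega_i)/r-\eta$. Then $w_i\ge(\tau'-\omega_i)/r$. Fix $W$ with $\mathbb P[|w_i|>W]<\eta$.

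If $|w_i|\le W$, let $L_i$ be the function given by Lemma 2 for $w_i$ and $\eta$. Otherwise let $L_i=1$. Only finitely many functions occur, so all of them are bounded by a constant $U_0\ge1$. By the law of large numbers, with high probability,

$$
\frac1N\sum_i\mathbb E_Z\big[L_i(Z)\mathbb I(Z>w_i)\big]\le R_j(\tau',r)+3\eta<\epsilon-\eta. \tag{13}
$$

Gaussian tail bounds and $N\le n^A$ also give, with high probability,

$$
\big|\zeta_i^\top\zeta_{i'}/n-\mathbb I(i=i')\big|\le\kappa:=\frac{\ln n}{\sqrt n}\qquad\text{for all }i,i'. \tag{14}
$$

Fix a sample satisfying (13) and (14). The rest of the argument is deterministic and is uniform over all sets, features and groups.

(ii) *Choice of a set.* Suppose that $K_y$, for some $y\ge-1/\tau$, is covered by $T\le\exp(n^\gamma)$ discarded sets of the permitted kind. For a standard Gaussian vector $Y$ in $e^\perp$, let

$$
x(Y)=\tau^{-1}\big(e+rY/\sqrt n\big).
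$$

This point has cost $-1/\tau$, and it lies in $S$ with probability at least $1/2$ for large $n$. Some set $C$ of the cover therefore has $\mathbb P[x(Y)\in C]\ge1/(2T)$.

Take its groups $I$ and the functions $\psi_I$ of (3). The number $G$ of groups satisfies $N/g\le G\le N$, so $p_I\le g/G$. From now on we regard functions of $x$ as functions of $Y$. Then $V_I$ depends on $E_I=\operatorname{span}\{\zeta_i:i\in I\}$.

(iii) *Reweighting.* Let $X_I$ have columns $\zeta_i/\sqrt n$ for $i\in I$. The columns $\theta_i$ of $X_I(X_I^\top X_I)^{-1/2}$ form an orthonormal basis of $E_I$. By (14), for large $n$,

$$
\|\theta_i-\zeta_i/\sqrt n\|\le g\kappa,\qquad \|\mathsf P_{E_I}\mathsf P_{E_J}\|\le\rho:=2g\kappa=n^{-1/2+o(1)}\quad(I\ne J).
$$

Define the probability density

$$
\mu_I(Y)=\prod_{i\in I}L_i(\theta_i^\top Y).
$$

It depends on $E_I$ and is at most $U:=U_0^g=n^{o(1)}$. Under $\mu_I$, the coordinates $\theta_i^\top Y$ are independent and have the Gaussian moments up to order $k-1$. Hence $\mu_I-1$ is orthogonal to all polynomials of degree less than $k$.

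Scenario $i$ is violated when $\omega_i+r\zeta_i^\top Y/\sqrt n>\tau$. This requires $\theta_i^\top Y>w_i$ or $|(\theta_i-\zeta_i/\sqrt n)^\top Y|>\eta$. By Chebyshev's inequality, the second event has probability at most $U(g\kappa/\eta)^2=o(1)$ under $\mu_I$. With $\nu_I=\mathbb E[\mu_IV_I]$, inequality (13) gives

$$
\sum_Ip_I\nu_I\le\epsilon-\eta+o(1). \tag{15}
$$

(iv) *Comparison.* Let $f_0=\mathbb I(x(Y)\in C)/\mathbb P[x(Y)\in C]$, and extend $\psi_I$ by zero outside $C$. Set $f_I=(1-\psi_I)f_0$ if $\mathbb E[f_0\psi_I]\ge0$, and $f_I=0$ otherwise.

By (3), on $C$ we have $1-\psi_I\ge0$ and $\sum_Ip_I(1-\psi_I)\le1$. Thus $1-\psi_I\le1/p_I\le N$. It follows that $f_0$ and all $f_I$ have $L^1$ norm at most one and are bounded by $2NT$. They span a space of dimension at most $n^\alpha+1$.

We claim that

$$
\mathbb E[f_0\psi_I]\le\nu_I+|\langle f_0,\mu_IV_I-\nu_I\rangle|+|\langle f_0,\mu_I-1\rangle|+|\langle f_I,\mu_I-1\rangle|. \tag{16}
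$$

This is immediate if the left side is negative. Otherwise $f_0\psi_I=f_0-f_I$, and

$$
\mathbb E[f_0\psi_I]=\langle f_0\psi_I,\mu_I\rangle-\langle f_0-f_I,\mu_I-1\rangle.
$$

Since $\psi_I\le V_I$ on $C$, the first term is at most $\langle f_0,\mu_IV_I\rangle$. This proves (16).

We apply Lemma 3 with $q=2\lceil n^\gamma\rceil$. For large $n$ we have $2NT\le\exp(q)$ and $\rho q^2\le n^{-1/4}$, so $(\rho q^2)^d\le n^{-A}\le1/G$. For the first two error terms in (16), use dimension one and orthogonality to constants. For the third, use dimension $n^\alpha+1$ and $k=2j+2$.

In all three cases, the quantity in parentheses in Lemma 3 is at most $n^{-\delta_0+o(1)}$. Since $p_I\le g/G$, the $p_I$-weighted sum of the errors is at most

$$
27\,gUq^d\,n^{-\delta_0/4+o(1)}=n^{\delta_0/16-\delta_0/4+o(1)}=o(1).
$$

Finally, (3), (15) and (16) give

$$
\epsilon<\sum_Ip_I\,\mathbb E[f_0\psi_I]\le\epsilon-\eta+o(1),
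$$

which is a contradiction for large $n$. □

### 5.3 Summary of the comparison

**Theorem 3** *Consider instance (2). Fix $j\ge0$ with $\epsilon\ne Q_j(0)$, and fix $2j<\alpha<2j+2$ and $A\ge\alpha'>\max\{\alpha,1\}$. Let $\gamma$ be as in Theorem 2. If $n^{\alpha'}\le N\le n^A$, $1\le g=o(\log n)$ and $1\le T\le\exp(n^\gamma)$, then*

$$
\frac{v^{DEC}(n^\alpha,g,T)}{v_N}\ \longrightarrow\ \frac t{t_j}\qquad\text{in probability},
$$

*where $t/0=+\infty$.*

*Proof* Let $\tau$ decrease to $t_j$ in Theorem 2. If $t_j>0$, also let $\tau$ increase to $t_j$ in Theorem 1, whose $O(n^{2j})$ features number at most $n^\alpha$ for large $n$. Thus $v^{DEC}\to-1/t_j$ in probability, while $v_N\to-1/t$. □

Proposition 3 now describes the trade-off. The relative gap is unbounded for $\alpha<4$. For $4<\alpha<6$ and $\epsilon<1/6$, it has a finite positive limit. As $\delta\to0$, the exponent needed for a limiting relative gap of at most $\delta$ is

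$$
\alpha=\Big(\frac{\pi^2}{4t^2}+o(1)\Big)\frac1\delta .
$$

The excluded risk level plays no role in this formula, because $Q_j(0)\to1/2$. For $\epsilon=0.1$, the constant is about $1.5$.

**Corollary 1** *Consider instance (2) with $n^{\alpha'}\le N\le n^A$, where $A\ge\alpha'>1$, and let $g=o(\log n)$. There is $\gamma>0$ such that the following holds with high probability for each fixed $M$. Every branch-and-bound proof of $v_N>-M$ that branches on $x$ or on individual scenarios, and uses the duals of [1], groups of size at most $g$, and quantile cuts, has more than $\exp(n^\gamma)$ leaves and cuts in total.*

*Proof* Combine Sect. 2.2 with Theorem 2 for $j=0$ and $\alpha=1$. □

*Remark 1* Some restriction relating $D$ to $N$ is necessary. The $N$ features $V_1,\dots,V_N$ close the gap, but they place the entire original problem in each subproblem.

## 6 Bounds computed by arbitrary algorithms

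For methods outside the class of Sect. 2, we obtain a smaller gap under a worst-case lattice assumption. The reduction adapts arguments used for learning halfspaces [10,19].

In the continuous learning with errors problem, one receives polynomially many independent pairs $(\zeta,\vartheta)$, with $\zeta$ standard normal in $\mathbb R^d$. The task is to distinguish two cases.

- In the first case, $\vartheta$ is uniform on $[0,1)$ and independent of $\zeta$.
- In the second case, $\vartheta=\sqrt d\,s^\top\zeta+\nu\pmod 1$. Here $\nu\sim\mathcal N(0,d^{-2})$, and $s$ is a uniformly random unit vector common to all pairs.

By [4], a polynomial-time distinguisher yields polynomial-time quantum algorithms for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. As in [4], we suppress the finite-precision representation of real numbers.

**Proposition 4** *Fix $0<\delta<1$, and let $N\ge n$ be polynomially bounded. Suppose a polynomial-time algorithm returns a valid lower bound on $v_N$ for every sample of instance (2). Suppose also that, for large $n$, this bound is at least $-(1+n^{-\delta})/t$ with probability at least $1/2$. Then the problem above has a polynomial-time distinguisher.*

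*Proof* Given $d$, put

$$
n=\lceil d^{2/\delta}\rceil,\qquad \ell=\frac1{4td},\qquad r=\ell\sqrt d,\qquad \tau=t-\ell/8 .
$$

For each pair, draw $\omega$ from the standard normal law conditioned on $(t-\ell/4-\omega)/\ell\equiv\vartheta\pmod1$. Embed $\mathbb R^d$ in $e^\perp$. Form a scenario from $\omega e+\zeta$ by adding independent normal coordinates in the remaining directions.

By Poisson summation, the residue of an unconditioned $\omega$ has density $1+O(\exp(-\ell^{-2}))$. In the first case, the $N$ scenarios are therefore within total variation distance $o(1)$ of a Gaussian sample.

In the second case, let $X=\omega+rs^\top\zeta$. Up to the same relative error, $X$ has the $\mathcal N(0,1+r^2)$ density multiplied by $\varrho((t-\ell/4-X)/\ell)$, where $\varrho$ is the periodic density of $\nu$ modulo one. The interval $(\tau,t+\ell/4]$ stays at least $\ell/8$ away from the peaks of this factor, so it has probability $o(\ell)$. On each subsequent period the factor is symmetric and has mean one. By Taylor's theorem, it changes the remaining tail by $O(\ell^2)$. Since $r^2=\ell/(4t)$,

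$$
\mathbb P[X>\tau]=\bar\Phi\Big(\frac{t+\ell/4}{\sqrt{1+r^2}}\Big)+o(\ell)=\epsilon-\varphi(t)\ell/8+o(\ell).
$$

As $N\ell^2\to\infty$, the point $(e+rs)/\tau$ is feasible with high probability. Its cost $-1/\tau$ is below $-(1+n^{-\delta})/t$ for large $d$, and then so is every valid lower bound. Comparing the algorithm's output with this threshold distinguishes the two cases. □

## 7 Conclusion

For a single Gaussian chance constraint in high dimension, within the stated ranges of sample size, group size and tree size, the worst-case strength of nonanticipative duality is determined by the exponent of the number of multipliers. Polynomial multipliers are optimal, even against features chosen with full knowledge of the sample.

The matching lower bound is proved for instance (2), and other instances may have smaller gaps. It does not cover larger groups, or cuts that couple many scenario indicators, such as mixing inequalities. Proposition 4 covers all polynomial-time methods, but it is conditional and gives only a gap of $n^{-\delta}$. It remains open whether any polynomial-time method can improve on $t_j$ when $N$ lies strictly between $n^j$ and $n^{j+1}$ in order of growth. It would also be useful to test the dual of Sect. 4 with $j=2$ computationally, and to find the analogous factors for binary decisions and joint constraints.
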